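# Finding separator cuts in planar digraphs within 1+ε of the optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $b<\frac12$ and every $0<\epsilon\le\frac12$, we give a deterministic algorithm that finds a $b$-balanced cut of cost at most $1+\epsilon$ times the minimum in a directed or undirected planar graph. Its running time is $n^{O(\log(1/\epsilon))}$ times a polynomial in the input length. The balance condition is met exactly, and costs and vertex weights may both be given in binary. This improves the factor 2 algorithm of Garg, Saran and Vazirani, which requires an undirected graph, unary weights and $b\le\frac13$.

## 1 Introduction

Consider a directed graph on $n$ vertices, with nonnegative arc costs and nonnegative vertex weights of total $W$. A vertex set $S$ defines a *$b$-balanced cut* if its weight lies between $bW$ and $(1-b)W$. The cost of the cut is the total cost of the arcs leaving $S$. An undirected graph is the special case in which arcs come in opposite pairs of equal cost, and $b=\frac13$ gives the minimum separator problem. We show that in planar digraphs, for every fixed $b<\frac12$, the minimum cost can be approximated within $1+\epsilon$ in time $n^{O(\log(1/\epsilon))}$ times a polynomial in the input length. The weights may be given in binary. With such weights $b=\frac12$ has to be excluded, since even deciding whether a balanced cut exists is then the Partition problem.

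Balanced cuts have been a basis for divide-and-conquer algorithms on planar graphs since Lipton and Tarjan [9]. For undirected planar graphs and $b\le\frac13$, Rao [14, 15] obtained a logarithmic factor. Garg, Saran and Vazirani [6], building on his work and that of Park and Phillips [11], reduced the factor to 2 for unary weights. For binary weights they obtained a pseudo-approximation, in which the output is compared with the best cut of a stricter balance. Fox, Klein and Mozes [5] later reached cost $1+\epsilon$ for every $b\le\frac12$, but their cut is only $(b-\epsilon)$-balanced. This is not a true approximation, because a small change in $b$ can change the optimum by an arbitrary factor. As far as we know, 2 has remained the best published true factor; it is the one used recently by Duan [2]. For bisection, logarithmic factors are known [4, 13].

Less is known for digraphs. Agarwal et al. [1] give an $O(\sqrt{\log n})$ pseudo-approximation in general digraphs. Kawarabayashi and Sidiropoulos [8] give polylogarithmic factors for sparsest cut and multicut in planar digraphs. We know of no published true constant factor for balanced cuts in planar digraphs.

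Our starting point is that an optimal cut, though it may be tight against one balance constraint, has room with respect to the other. So we may assume that adding a light set to it preserves balance, and therefore cannot lower its cost. We deduce that a typical path of a suitably spread flow crosses the optimal cut only $O(\log(1/\epsilon))$ times, so its crossings can be enumerated. A dynamic program uses such paths to divide the graph into regions, each containing a small part of the optimal cut. These regions are finished greedily. The lower balance constraint is always checked with exact weights, and we never pay for an arc on account of its reverse.

Several ingredients come from earlier work. The greedy step adapts the dot cuts and net-sparsity of [6], and is implemented with the transfer function of [11]. The division into regions adapts the tripod decomposition of Pilipczuk and Siebertz [12] and Dujmović et al. [3]. Guessing the few places where a cut meets a member of a packing is familiar from Karger [7], and our flows are in the spirit of Megiddo's lexicographically optimal flows [10].

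Section 3 describes the algorithm in terms of two subroutines, and Section 4 proves its guarantee. Sections 5 and 6 supply the subroutines. Up to that point the running time depends polynomially on a bound for the optimal cost, and Section 7 removes this dependence. The constants in our exponent are large, and we leave open whether a fully polynomial scheme exists.

## 2 Preliminaries

Let $G=(V,E)$ be a planar digraph with nonnegative integer arc costs and vertex weights. We write $wt(S)$ for the weight of $S$ and $cost(S)$ for the cost of the arcs leaving $S$. The function $cost$ is submodular:
$$cost(A\cup B)+cost(A\cap B)\le cost(A)+cost(B).$$

We delete loops, merge parallel arcs, and add vertices of weight zero and arcs of cost zero as needed. We may then assume that $n\ge4$, that the underlying graph is a simple plane triangulation, and that every edge carries both of its arcs. Adjacency, connectivity and paths refer to the underlying graph unless we say "directed". The set of vertices outside $R$ adjacent to $R$ is $N(R)$. We fix a vertex $r$.

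It is convenient to allow any interval $[L,U]$ with $L<U$. A set $S$ is *feasible* if $L\le wt(S)\le U$, and $OPT$ is the minimum cost of a feasible set. Put $\Delta=(U-L)/12$, and let $h$ be a positive integer with $W\le h\Delta$. For $b$-balanced cuts with $W>0$ we take
$$h=\left\lceil \frac{12}{1-2b}\right\rceil .$$

Until Section 7 we are given $0<\epsilon\le\frac12$ and an integer $\beta\ge1$. The goal is a feasible set of cost at most $OPT+\epsilon\beta$, provided $OPT\le\beta$. "Polynomial" will mean polynomial in the input length, $\beta$, $h$ and $1/\epsilon$. We use the parameters
$$m=h+\lceil 4/\epsilon\rceil,\qquad J=10m,\qquad M=12hJ,$$
$$\sigma=\frac{\epsilon\beta}{2},\qquad \tau=\frac{\epsilon\beta}{2hM},\qquad p=\lceil\log_2(\beta/\tau)\rceil .$$
Note that $p=O(\log(h/\epsilon))$.

The *reverse* of an instance has all arcs reversed and the interval $[W-U,W-L]$. Complementation maps the feasible sets of one instance to those of the other and preserves cost. A *low optimum* is a feasible set $S$ with $cost(S)=OPT\le\beta$ and $wt(S)\le L+6\Delta$. If $OPT\le\beta$, then the instance or its reverse has a low optimum.

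**Lemma 2.1** *Let $S$ be a low optimum and let $wt(B)\le\Delta$. The arcs that leave $S$ and have their tail in $B$ have total cost at most $cost(B)$.*

**Proof:** The set $S\cup B$ is feasible, so $cost(S\cup B)\ge cost(S)$. Submodularity gives $cost(S\cap B)\le cost(B)$. All the arcs in question leave $S\cap B$. ∎

## 3 Overview of the algorithm

We label vertices with $1$, $0$ or $*$. A labelling *agrees* with $S$ if every vertex labelled 1 is in $S$ and no vertex labelled 0 is. Only arcs from a vertex labelled 1 to a vertex labelled 0 count towards the cost of a labelling. Vertices labelled $*$ will be put into the output as part of cheap sets that are paid for separately.

The first subroutine provides labelled paths that agree with the unknown optimum.

**Theorem 3.1** *Suppose $W>\Delta$. In time $n^{O(hp)}$ times a polynomial, one can compute sets $B_v$ for $v\in V$, called* patches, *and a family of $n^{O(hp)}$ labelled simple paths, called* walls, *such that:*

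1. *every patch has cost less than $\tau$ and weight less than $\Delta$;*
2. *every wall comes with at most $4h$ patches, which cover its vertices labelled $*$;*
3. *every subpath of a wall, with the same labels, is a wall;*
4. *for every low optimum $S$ and every vertex $v$, some wall from $v$ to $r$ agrees with $S$.*

A list of walls labels its union, each vertex taking its label from the first wall that contains it. A *piece* is the labelled union of a list of one, two or three walls. A *region* is a component $R$ of the graph left by deleting a list of at most 36 walls, together with the resulting labels on $N(R)$. The empty list makes $V$ a region. A region is a *leaf* if $V\setminus R$ is nonempty and connected.

Given a region $R$ and $X\subseteq R$, label $X$ with 1 and $R\setminus X$ with 0. Let $cost_R(X)$ be the cost of the arcs from 1 to 0 that have at least one end in $R$. The second subroutine handles all leaves with a single additive loss of $\sigma$.

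**Theorem 3.2** *For each leaf one can compute in polynomial time at most $2n+1$ of its subsets, called* candidates, *with the following property. Let $R_1,\dots,R_k$ be leaves of weight at most $\Delta$ each, and let $X_i\subseteq R_i$ satisfy $cost_{R_i}(X_i)\le\sigma$. Then there are candidates $Y_i\subseteq R_i$ with*
$$\sum_i cost_{R_i}(Y_i)\le\sum_i cost_{R_i}(X_i)+\sigma,\qquad 0\le\sum_i wt(Y_i)-\sum_i wt(X_i)\le\Delta .$$

A *plan* for a region $R$ labels $R$ in one of two ways.

- If $R$ is a leaf, the plan may label a candidate with 1 and the rest of $R$ with 0.
- The plan may *split* $R$ along a piece $Q\subseteq R$. Every component of $R\setminus Q$, with the labels now on its neighbours, must be a region. The plan continues with a plan for each component.

The *cost* of a plan is the cost of the arcs from 1 to 0 with an end in $R$. Its *weight* is the weight of the vertices of $R$ labelled 1 or $*$. Its *rounded weight* is the same sum with each vertex weight rounded up to a multiple of $\Delta/n$, and so exceeds the weight by at most $\Delta$.

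A plan for $V$ is *admissible* if it has at most $J$ splits in all, cost at most $2\beta$, weight at least $L$, and rounded weight at most $L+10\Delta$. Its *output* consists of the vertices labelled 1, together with all patches of the walls along which it splits. There are at most $3\cdot4h\cdot J=M$ such patches.

**Lemma 3.3** *A cheapest admissible plan, if there is one, can be found in time $n^{O(hp)}$ times a polynomial.*

**Proof:** For each region we keep a table indexed by the number of splits (at most $J$), the cost (an integer at most $2\beta$) and the rounded weight (one of $O(hn)$ values). Each entry stores a plan of maximum exact weight with these indices.

Process the regions in order of size. For a fixed split, the three indices and the exact weight are each a contribution of the piece plus a sum over the components. The plans for different components can be chosen independently. So their tables can be combined one at a time, as for knapsack, keeping a heaviest combination for each index. There are $n^{O(hp)}$ regions and pieces. Finally, if a plan for $V$ is admissible, so is the stored plan with the same indices. ∎

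The patches in the output must not add too much weight. If they could, we first remove a union $Z$ of patches from the problem. To *absorb* $Z$ is to set to zero the weights in $Z$ and the costs of all arcs incident to $Z$, and to lower $L$ and $U$ by the former weight of $Z$. This leaves $\Delta$ unchanged, and we keep all other parameters as they were.

> **Algorithm** SEPARATE
>
> **1.** If $\emptyset$ or $V$ is feasible, return it. Otherwise, if $W\le12\Delta$, fail.
>
> **2.** For the instance, and then for its reverse:
>
> **2.1.** Compute the patches and walls.
>
> **2.2.** Pick $M$ patches in turn, each adding as much uncovered weight as possible. If the covered weight reaches $\Delta$, let $Z$ be the union at the first such moment. Call SEPARATE with $Z$ absorbed, and if it returns $X$, record $X\cup Z$.
>
> **2.3.** If the covered weight stays below $\Delta$, record the output of a cheapest admissible plan, if there is one.
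>
> **3.** Complement any set recorded for the reverse. Return the cheapest recorded set, or fail if there is none.

## 4 Few splits suffice

We must show that some admissible plan is nearly optimal. The first lemma is the tripod construction of [12, 3]. There the paths come from one spanning tree. Ours are unrelated to one another, so we include the proof.

**Lemma 4.1** *For each vertex $v$, let $P_v$ be a simple path from $v$ to $r$. Then $V$ can be partitioned into connected sets, called* tripods, *each a union of at most three subpaths of the paths $P_v$. Moreover, $G$ has a rooted tree decomposition with root bag $\{r\}$ in which every bag is connected and is a union of at most four tripods.*

**Proof:** Begin with the tripod $\{r\}$. We maintain two conditions. The union of the tripods is connected. Each component $R$ of the remaining graph is adjacent to at most three tripods, and these are pairwise adjacent.

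Take such a component $R$. Colour each vertex of $N(R)$ by its tripod. Give $v\in R$ the colour of the first vertex of $P_v$ outside $R$. We claim that some clique $K\subseteq R\cup N(R)$ of size at most three meets $R$ and shows all the colours.

With one colour, take any vertex of $R$. With two, take a path through $R$ from one tripod to the other, and on it an edge whose ends differ in colour.

Suppose there are three colours. The graph $G-R$ is connected, so its face $F$ containing $R$ is bounded by one closed walk. The triangles of $G$ inside $F$ are exactly those that meet $R$, and the vertices on the walk are exactly those of $N(R)$.

Each colour occupies a single interval of the walk. Otherwise there would be four corners of $F$, in cyclic order, with colours $i,j,i,j'$, where $j,j'\ne i$. A curve through $F$ between the first and third, closed up within tripod $i$, would separate the second from the fourth. This is impossible, as the other two tripods have a connected union.

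Hence exactly one edge of the walk joins the first two colours. Count the incidences between triangles inside $F$ and edges joining these colours. Edges with an end in $R$ are counted twice, so the total is odd. Some triangle therefore has exactly one such edge, and it shows all three colours. This is Sperner's argument, and it proves the claim.

For each $v\in K\cap R$ take the maximal initial subpath of $P_v$ inside $R$. Let the new tripod $Q$ be the union of these subpaths. It is connected, and it is adjacent to every tripod adjacent to $R$. A component of $R\setminus Q$ cannot be adjacent to four pairwise adjacent tripods, since $G$ has no $K_5$ minor. So both conditions are maintained.

Create a tree node for $R$, whose bag is the union of $Q$ and the tripods adjacent to $R$. Its parent is the node at which $R$ arose as a component. An edge of $G$ lies in the bag at which the later of its ends was placed in a tripod. Every tripod in a bag, except the new one, is also in the parent bag. So this is a tree decomposition. ∎

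**Lemma 4.2** *In the setting of Lemma 4.1, let $\mu$ be a nonnegative measure on $V$ with $\mu(V)\le m$. There are disjoint connected sets $Q_1,\dots,Q_j$, with $j\le J$, each a union of at most three subpaths of the paths $P_v$, such that:*

1. *for every $i$, each component of $G-(Q_1\cup\dots\cup Q_i)$ is adjacent to at most 12 of $Q_1,\dots,Q_i$;*
2. *each component $R$ of $G-(Q_1\cup\dots\cup Q_j)$ has $\mu(R)\le1$, and $V\setminus R$ is nonempty and connected.*

**Proof:** Assign each vertex to the highest tree node whose bag contains it. Working upwards, mark a node if the measure assigned to its subtree, excluding the subtrees of nodes already marked, exceeds 1. This marks fewer than $m$ nodes. Also mark the root, and then all lowest common ancestors of marked nodes. Fewer than $2m$ nodes are now marked.

Delete the marked bags in order of depth, one tripod at a time, skipping tripods already deleted. This gives at most $8m$ sets $Q_i$.

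Whenever a bag has been completed, the processed nodes include the root and are closed under lowest common ancestors. So each component of the tree without these nodes is adjacent to at most two of them. Consequently each component of the remaining graph has all its neighbours in at most two processed bags. While the next bag is being deleted, at most three bags are involved. This gives the bound of 12.

At the end, the vertices of any remaining component $R$ are assigned to a single unmarked component of the tree. Hence $\mu(R)\le1$.

It remains to make the complements connected. Bags are connected, so $G-R$ has at most two components. If it has two, choose $v$ in the one not containing $r$. Then $P_v$ has a subpath inside $R$ that joins the two components. Append this subpath to the sequence. The resulting parts of $R$ have connected complements, and are adjacent to at most nine sets of the sequence. Each such step reduces the number of components of the deleted set, which was less than $2m$. Thus $j\le10m=J$. ∎

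**Lemma 4.3** *Suppose that $W>\Delta$, that there is a low optimum, and that every union of at most $M$ patches weighs less than $2\Delta$. Then some admissible plan costs at most $OPT+\sigma$.*

**Proof:** Let $S$ be a low optimum, and let $P_v$ be a wall from $v$ to $r$ that agrees with $S$. Let $d(v)$ be the total cost of the arcs that leave $S$ and are incident to $v$. Put
$$\mu(v)=\frac{wt(v)}{\Delta}+\frac{d(v)}{\sigma}.$$
Then $\mu(V)\le h+2\beta/\sigma\le m$, so Lemma 4.2 applies.

Each $Q_i$ is a piece whose labels agree with $S$. It is connected, so it lies within one component left by its predecessors. By the first part of Lemma 4.2, every component that arises is cut out and labelled by at most 36 walls, and so is a region. We can therefore split along $Q_1,\dots,Q_j$ in turn.

Each final component $R$ is a leaf, with $wt(R)\le\Delta$ and $cost_R(S\cap R)\le\sigma$. Suppose we labelled these leaves according to $S$. The total cost would be at most $OPT$. The weight would lie between $wt(S)$ and $wt(S)+2\Delta$, because at most $M$ patches cover the vertices labelled $*$.

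Use instead the candidates that Theorem 3.2 gives for the sets $S\cap R$. The resulting plan costs at most $OPT+\sigma\le2\beta$. Its weight lies in $[L,L+9\Delta]$, so its rounded weight is at most $L+10\Delta$. ∎

**Theorem 4.4** *SEPARATE runs in time $n^{O(h\log(h/\epsilon))}$ times a polynomial, and any set it returns is feasible. If $OPT\le\beta$, it returns a set of cost at most $OPT+\epsilon\beta$.*

**Proof:** Consider step 2.3 first. The gains in step 2.2 were nonincreasing and summed to less than $\Delta$. So every patch has uncovered weight less than $\Delta/M$, and any $M$ patches together weigh less than $2\Delta$. The output of an admissible plan thus has weight between $L$ and $L+12\Delta=U$.

An arc leaving the output either leaves one of its patches or goes from 1 to 0. So the output costs at most $M\tau$ more than the plan. If there is a low optimum, Lemma 4.3 bounds its cost by $OPT+\sigma+M\tau$.

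In step 2.2 we have $\Delta\le wt(Z)<2\Delta$ and $cost(Z)\le M\tau$. Use primes for the instance with $Z$ absorbed. A set $X$ is feasible there exactly when $X\cup Z$ is feasible in the old instance, and
$$cost(X\cup Z)\le cost'(X)+M\tau .$$
If $S$ is a low optimum, then $S\cup Z$ is feasible, so $OPT'\le cost'(S)\le OPT$.

We claim that if $W\le k\Delta$ and $OPT\le\beta$, the algorithm returns a set of cost at most $OPT+\sigma+kM\tau$. If a feasible set exists but neither $\emptyset$ nor $V$ is feasible, then $0<L<U<W$, so $W>12\Delta$. Step 1 therefore settles the case $k\le12$. For larger $k$, apply the preceding paragraphs to whichever of the instance and its reverse has a low optimum, using induction in step 2.2. Taking $k=h$ gives the error $\sigma+hM\tau=\epsilon\beta$.

The recursion has depth at most $h$ and makes at most $2^{h+1}$ calls. The time bound follows from Theorem 3.1 and Lemma 3.3. ∎

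## 5 Finding patches and walls

This section proves Theorem 3.1. A *spreading flow* from a set $A$ is a flow of value 1 that starts at vertices of $A$ and is absorbed at vertices of $G$, where a vertex $u$ may absorb at most $wt(u)/\Delta$. Call $A$ *wide* if it has a spreading flow $f$ with $f(e)\le cost(e)/\tau$ on every arc $e$. By the max-flow min-cut theorem, $A$ is wide unless some $B\supseteq A$ satisfies
$$\frac{cost(B)}{\tau}+\frac{wt(B)}{\Delta}<1. \tag{1}$$

**Lemma 5.1** *For each vertex $v$ one can find in polynomial time a possibly empty set $B_v$ satisfying (1) and a vertex $u_v$, such that $A_v=B_v\cup\{u_v\}$ is connected, contains $v$, and is wide.*

**Proof:** Start with $B_v=\emptyset$ and $u_v=v$. If $A_v$ is not wide, a minimum cut gives a set $B\supseteq A_v$ satisfying (1). The component of $B$ containing $A_v$ also satisfies (1), and it is not $V$ because $W>\Delta$. Make it the new $B_v$, and let $u_v$ be any vertex of $N(B_v)$. The set $A_v$ grows at each repetition. ∎

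These sets $B_v$ are the patches. An arbitrary flow certifying that $A_v$ is wide might leave the optimum $\beta/\tau$ times on average. We reduce this to about $\log_2(\beta/\tau)$ by spreading the flow evenly.

**Lemma 5.2** *For each $v$ one can compute in polynomial time a probability distribution on a set $\mathcal P_v$ of $O(n)$ simple directed paths starting in $A_v$, such that:*

1. *the path ends at any given vertex $u$ with probability at most $wt(u)/\Delta$;*
2. *for every low optimum $S$, the expected number of arcs of the path that leave $S$ is at most $p+1$.*

**Proof:** Let $t_i=2^i/\beta$ for $0\le i\le p$. Give each arc $e$ capacity $t_p\,cost(e)$. Since $t_p\ge1/\tau$, a spreading flow from $A_v$ exists within these capacities.

Charge a price of 1 per unit for the first $t_0\,cost(e)$ units of flow on $e$. For $1\le i\le p$, charge $n^i$ per unit for the flow between $t_{i-1}cost(e)$ and $t_i\,cost(e)$. Let $f$ be a spreading flow of minimum price. Finding it is a minimum cost flow problem with $p+1$ parallel copies of each arc. The prices are positive, so $f$ is acyclic. Decompose it into $O(n)$ paths, allowing paths of one vertex. This gives the distribution and the first property.

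Fix $0\le i<p$, and call an arc *$i$-loaded* if $f(e)>t_i\,cost(e)$. A *step* goes forward along an arc with $f(e)<t_i\,cost(e)$, or backward along an arc with $f(e)>0$. Let $B$ be the set of vertices reachable in zero or more steps from tails of $i$-loaded arcs.

We claim that every $u\in B$ absorbs its full allowance $wt(u)/\Delta$. Suppose not. Take an $i$-loaded arc $(x,y)$ and a simple sequence of steps from $x$ to $u$. Take also a directed path of positive flow that begins with $(x,y)$ and ends at a vertex absorbing a positive amount. Remove a sufficiently small amount $\delta$ from this path, and send it along the steps to $u$ instead. The result is again a spreading flow within the capacities. The forward steps raise the price by at most $(n-1)n^i\delta$, and the decrease on $(x,y)$ lowers it by at least $n^{i+1}\delta$. This contradicts the choice of $f$.

By the definition of $B$, no arc entering $B$ carries flow, and every arc $e$ leaving $B$ carries at least $t_i\,cost(e)$. At most one unit of flow starts in $B$. With the claim, this gives
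$$t_i\,cost(B)+wt(B)/\Delta\le1 .$$
So Lemma 2.1 applies to $B$, and the $i$-loaded arcs leaving $S$ have total cost at most $1/t_i$.

Since $t_{i+1}-t_i=t_i$, every arc satisfies
$$f(e)\le t_0\,cost(e)+\sum_{i<p:\ e\text{ is }i\text{-loaded}}t_i\,cost(e).$$
Summing over the arcs leaving $S$ gives at most $cost(S)/\beta+p\le p+1$. This sum is the expectation in the second property. ∎

The paths of $\mathcal P_v$ need not lead to $r$. However, their ends are spread over a fixed fraction of the weight, so a short chain of them does.

**Proof of Theorem 3.1:** Let $S$ be a low optimum. Call a path *good* if at most $2(p+1)$ of its arcs leave $S$. Membership in $S$ changes at most $4p+5$ times along a good path. By Markov's inequality, the good paths of $\mathcal P_v$ have total probability at least $\frac12$. So the set $D_v$ of their last vertices weighs at least $\Delta/2$.

Form an auxiliary graph on $V$ by joining $x$ and $y$ if they are adjacent in $G$ or if $D_x\cap D_y\ne\emptyset$. Let $v=v_1,\dots,v_k=r$ be a shortest path in it. The sets $D_{v_1},D_{v_3},D_{v_5},\dots$ are pairwise disjoint. Since $W\le h\Delta$, it follows that $k\le4h$.

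Let $K$ contain all the sets $A_{v_i}$. Whenever $v_i$ and $v_{i+1}$ are not adjacent in $G$, add to $K$ two good paths with a common last vertex, one from $\mathcal P_{v_i}$ and one from $\mathcal P_{v_{i+1}}$. Then $K$ is connected and contains $v$ and $r$. Label the patches $B_{v_i}$ with $*$, and the rest of $K$ according to $S$. This labelled set is determined by:

- the vertices $v_i$, and whether each $u_{v_i}$ lies in $S$;
- at most $8h$ paths from the sets $\mathcal P_{v_i}$;
- for each path, whether it starts in $S$, and the at most $4p+5$ places where membership changes.

There are $n^{O(hp)}$ descriptions of this form, and they can be listed without knowing $S$. Discard those that are inconsistent or give a disconnected set. For each remaining one, choose a simple path from $v_1$ to $r$ within the set. Declare this labelled path and all its subpaths to be walls, with patches $B_{v_1},\dots,B_{v_k}$. All four properties follow. ∎

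## 6 Finding candidates by dot cuts

This section proves Theorem 3.2. Fix a leaf $R$, and keep only the arcs with an end in $R$. Merge the neighbours labelled 1 into a source, merge those labelled 0 into a sink, and delete those labelled $*$. Then $cost_R$ is the source–sink cut function of the resulting network. In particular it is nonnegative and submodular, and a minimizer $T_0$ can be computed.

For $T\subseteq R$ and $A\subseteq R\setminus T$, define
$$\textit{net-cost}_T(A)=cost_R(T\cup A)-cost_R(T).$$
Call $A$ a *dot* for $T$ if $wt(A)>0$ and $\textit{net-cost}_T(A)\le\sigma$. Its *net-sparsity* is its net-cost divided by its weight. The dot cuts of [6] are limited in weight, whereas ours are limited in cost.

Starting from $T_0$, repeatedly add a dot of minimum net-sparsity until none exists. The sets obtained, including $T_0$, form the *upward chain*. The *downward chain* is obtained from $T_0$ by removing sets in the same way. Formally, reverse the arcs, exchange the labels 0 and 1, form the upward chain from $R\setminus T_0$, and take complements in $R$. The candidates are the at most $2n+1$ members of the two chains.

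All net-costs are nonnegative at every member of the upward chain. This is clear for $T_0$. If it held for $T$ and failed after adding the dot $A$, some superset of $A$ would have smaller net-cost for $T$, and would be a sparser dot.

**Lemma 6.1** *For a member $T$ of the upward chain, one can find in polynomial time a dot of minimum net-sparsity, or determine that there is no dot.*

**Proof:** Merge $T$ into the source and compute an integral maximum flow $f$. Net-costs are nonnegative, so the cut around the enlarged source is a minimum cut, and no residual capacity leaves it.

If $x\in R\setminus T$, and $y$ either lies in $R\setminus T$ or is a neighbour of $R$ labelled 0, give the arc $(x,y)$ the *length* $cost(x,y)-f(x,y)+f(y,x)$. Give all other arcs length zero. The lengths are nonnegative integers. The capacity of a cut minus the flow value is its residual capacity. Hence, for every $A\subseteq R$, the arcs leaving $A$ have total length $\textit{net-cost}_T(A\setminus T)$.

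Return to $G$, contract the connected set $V\setminus R$ to a vertex $\rho$, and delete loops. This gives a connected plane multigraph $H$. Along a spanning tree of $H$, send $wt(x)$ units from each $x\in R\setminus T$ to $\rho$. Let the *gain* of an arc be the net amount sent along its edge in its direction. This is the transfer function of [11]. The arcs leaving a set $A$ have total gain $wt(A\setminus T)$ if $\rho\notin A$, and total gain at most zero if $\rho\in A$.

Direct the dual of each arc so that the arc's tail lies on its left, and give it the same length and gain. A simple directed dual cycle is either an arc followed by its reverse, which has gain zero, or corresponds to the arcs leaving some set. So a simple cycle of positive gain and length at most $\sigma$ gives a dot, whose net-sparsity is the ratio of length to gain.

Conversely, the duals of the arcs leaving a dot decompose into simple directed cycles. As lengths are nonnegative, one of these has positive gain, length at most $\sigma$, and ratio at most the net-sparsity of the dot. It therefore suffices to find such a cycle of minimum ratio.

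For each dual vertex and each integer length at most $\sigma$, compute a closed walk of maximum gain through that vertex, with that length and at most $|E|$ arcs. This is a dynamic program indexed by current vertex, number of arcs and length. Among the resulting walks of positive gain, take one of minimum ratio and decompose it into simple cycles. As before, one of these has positive gain, length at most $\sigma$, and no larger ratio. If no walk has positive gain, there is no dot. ∎

We will use the following consequence of submodularity. If $X\subseteq R$ and $cost_R(X)\le\sigma$, then for every $T\subseteq R$,
$$\textit{net-cost}_T(X\setminus T)\le cost_R(X)-cost_R(X\cap T)\le\sigma. \tag{2}$$
So $X\setminus T$ is a dot unless it has weight zero.

**Lemma 6.2** *Let $\lambda\ge0$ and $\Phi(X)=cost_R(X)-\lambda\,wt(X)$. Let $T$ be a member of the upward chain. Suppose that the dots added to reach $T$ had net-sparsity at most $\lambda$, and that every dot for $T$ has net-sparsity at least $\lambda$. Then $\Phi(T)\le\Phi(X)$ for all $X\subseteq R$ with $cost_R(X)\le\sigma$.*

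**Proof:** We first show by induction that each member of the chain up to $T$ minimizes $\Phi$ among its own subsets. This holds for $T_0$, since it minimizes $cost_R$ and $\lambda\ge0$.

Suppose it holds for $T'$, and let the next dot $A$ have net-sparsity $\alpha\le\lambda$. Let $Y\subseteq T'\cup A$ and $A'=Y\setminus T'$. Submodularity and the induction hypothesis give $\Phi(Y)\ge\Phi(T'\cup A')$.

We have $\textit{net-cost}_{T'}(A')\ge\alpha\,wt(A')$. If $A'$ is a dot, this follows from the choice of $A$. If it has weight zero, it follows from nonnegativity. Otherwise its net-cost exceeds $\sigma\ge\alpha\,wt(A)$. Therefore
$$\Phi(T'\cup A')-\Phi(T')\ge(\alpha-\lambda)\,wt(A')\ge(\alpha-\lambda)\,wt(A)=\Phi(T'\cup A)-\Phi(T'),$$
which completes the induction.

Now let $cost_R(X)\le\sigma$. We have just shown that $\Phi(X\cap T)\ge\Phi(T)$. By (2) and the assumption on dots for $T$, also $\Phi(X\cup T)\ge\Phi(T)$. Hence
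$$\Phi(X)\ge\Phi(X\cup T)+\Phi(X\cap T)-\Phi(T)\ge\Phi(T).\qquad ∎$$

**Proof of Theorem 3.2:** Put $\omega=\sum_i wt(X_i)$ and $C=\sum_i cost_{R_i}(X_i)$. Start each leaf at its set $T_0$. The total cost is then at most $C$. If the total weight equals $\omega$, we are done.

Suppose the total weight is less than $\omega$. Repeatedly advance by one step an upward chain whose next dot has the smallest net-sparsity, and stop as soon as the total weight reaches $\omega$. Until then, some $X_i$ has positive weight outside the current set of its leaf, so by (2) a step is available. The last step adds weight at most $\Delta$ and cost at most $\sigma$.

Let $\lambda$ be the largest net-sparsity used. Just before the first step of net-sparsity $\lambda$, Lemma 6.2 applies in every leaf. At that moment
$$(\text{total cost})-\lambda\,(\text{total weight})\le C-\lambda\omega .$$
No later step increases the left side. Just before the last step the total weight is below $\omega$, so the total cost is at most $C$. The sets reached after the last step are the required candidates.

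If the initial weight exceeds $\omega$, apply the same argument to the downward chains, stopping as soon as the weight is at most $\omega$. Just before the last step the cost is at most $C$ and the weight lies in $(\omega,\omega+\Delta]$. Take the sets at that moment. ∎

## 7 Cost scaling

The tables of Lemmas 3.3 and 6.1 are indexed by costs up to $2\beta$. Exact weights enter only through arithmetic and flow computations. So only the costs need to be scaled.

**Theorem 7.1** *Let $0<b<\frac12$ and $0<\epsilon\le\frac12$ be rational, and let $h=\lceil12/(1-2b)\rceil$. Given an $n$-vertex planar digraph with nonnegative integer arc costs and vertex weights in binary, a deterministic algorithm finds a $b$-balanced cut of cost at most $(1+\epsilon)OPT$, or reports correctly that no $b$-balanced cut exists. Its running time is $n^{O(h\log(h/\epsilon))}$ times a polynomial in the input length.*

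**Proof:** The case $W=0$ is trivial. Otherwise let $\eta=\epsilon/3$, and let $a=O(n)$ be the number of arcs. We run SEPARATE several times with accuracy $\eta$, and return the cheapest set found under the original costs.

First run it with the original costs and $\beta=1$. If $OPT=0$, the result has integer cost at most $\eta$, and so is optimal.

Next, for each positive arc cost $\gamma$, put $q=\eta\gamma/a$ and replace every $cost(e)$ by $\lceil cost(e)/q\rceil$. Run SEPARATE for each integer $\beta$ from 1 to $\lceil a^2/\eta\rceil+a$.

Suppose $OPT>0$, and let $\gamma$ be the largest cost of an arc in some optimal cut. The scaled optimum $OPT'$ satisfies
$$1\le OPT'\le a^2/\eta+a,\qquad q\,OPT'\le OPT+qa\le(1+\eta)OPT .$$
By Theorem 4.4, the run with $\beta=OPT'$ returns a feasible set of scaled cost at most $(1+\eta)OPT'$. Its original cost is at most $(1+\eta)^2OPT\le(1+\epsilon)OPT$.

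Every set returned is feasible, and some run returns a set whenever a feasible one exists. The number of runs and all values of $\beta$ are polynomial in $n$ and $1/\epsilon$, which gives the time bound. ∎

**Corollary 7.2** *For fixed $b<\frac12$, a minimum cost $b$-balanced cut in a planar digraph with nonnegative integer costs and binary weights can be found exactly in time $n^{O(\log(OPT+2))}$ times a polynomial in the input length.*

**Proof:** Apply Theorem 7.1 with $\epsilon=\frac12$ to get a cut of cost $C$, where $OPT\le C\le\frac32OPT$. Apply it again with $\epsilon=1/(C+2)$. The second cut has integer cost less than $OPT+1$. ∎
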